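# Exact Vertex Tests for Transient Stability in One-Bus and Well-Damped DC Microgrids, and Their Failure with Two Buses

Claude

*Autonomous unpublished manuscript*

**Abstract—** A DC microgrid with constant power loads (CPLs) should recover from every state in a prescribed operating box. Lyapunov methods certify this conservatively. Their results are often checked by simulating the vertices of the box and by searching for the smallest setpoint that works. This paper asks whether such checks are exact, for RLC networks with ideal, time-invariant CPLs and an exponentially stable operating point. For the one-bus microgrid with any parameter values, we prove that the box lies in the region of attraction (ROA) if and only if its four vertices do, although the ROA need not be convex. The same four trajectories certify every higher setpoint and every lighter load. They also certify every larger ratio $C/L$, provided that the shunt conductance satisfies $GL\le RC$. For a general topology under an explicit local damping condition, the ROA and the set of admissible setpoints are convex, and the constant in the condition is sharp for ROA convexity. Without that condition, two buses suffice for failure: all vertices can recover while another point of the box collapses, and raising an admissible setpoint can destabilize the system.

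## I. Introduction

Tightly regulated converters in a DC microgrid behave as CPLs. They draw more current when the voltage sags, so a large disturbance can end in voltage collapse. An operator therefore needs to know whether the ROA covers the intended operating range.

Most existing work gives inner estimates of the ROA. These come from quadratic Lyapunov functions [1], [2], shifted Hamiltonians [3], or Brayton–Moser potentials [4], [5]. Recent work gives sufficient stability or safety conditions for distributed and decentralized controllers [6], [7]. The true ROA has been explored by bifurcation analysis and simulation [8], [9], and general theory describes its boundary through stable manifolds [10].

Our starting point is the work of Liu, Zhang, Conejo, and Qiu [1]. They prescribe a box around the operating point and derive a lower bound on the load voltages that places the box in the ROA. Their case studies use two further devices. Conservativeness on a one-bus circuit is measured against a *borderline design*, the smallest setpoint that works. A 14-bus design is checked by simulations from vertices of the box. The guarantee in [1] depends on neither device, but they raise two questions about the true ROA. Do the vertices decide the whole box? Does every setpoint above the borderline design work?

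Known results answer these questions only in part. First, the one-bus system becomes quadratic after a change of time, and closed orbits of quadratic systems bound convex regions [11]. This settles the vertex question when a limit cycle bounds the ROA, but we show that the ROA is nonconvex over a whole parameter range. Second, convexity is known for static power flow feasibility [12], and order properties are known for a first-order voltage model [13]. Neither includes inductor dynamics. Third, the theory of rotated vector fields [14] does not apply directly, because a change of setpoint turns the field in opposite directions in different parts of the plane.

The contributions of this paper are as follows:

- For one bus with arbitrary damping, four trajectories give a necessary and sufficient test. A successful test extends to all higher setpoints and lighter loads and, if $GL\le RC$, to all larger $C/L$ (Theorem 1).
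- For any topology whose load-bus impulse response is nonnegative, recovery is a jointly convex condition on the disturbance, the setpoints, and the square roots of the loads (Theorem 2). A local damping condition ensures this hypothesis.
- Both questions have negative answers for lightly damped two-bus networks (Theorem 3).

Section II gives the model and Section III states the problem. Section IV proves the positive results. Section V presents examples and counterexamples, and Section VI concludes.

## II. Preliminary

### A. Notation

Inequalities, quotients, powers, and square roots of vectors are taken entrywise. The diagonal matrix formed from a vector is $[\cdot]$, the spectral radius is $\operatorname{spr}$, and $*$ is convolution on $[0,t]$.

### B. DC Microgrid Model

We consider a connected network with at least one source. Each branch $e$ has $R_e,L_e>0$ and runs from a bus or an ideal source $e^-$ to a bus $e^+$. Each bus has $C_k>0$ and $G_k,P_k\ge0$. The dynamics are

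$$
\begin{aligned}
L_e\dot i_e&=v_{e^-}-v_{e^+}-R_ei_e,\\
C_k\dot v_k&=\sum_{e^+=k}i_e-\sum_{e^-=k}i_e-G_kv_k+\frac{u_k}{R_{sk}}-\frac{P_k}{v_k}.
\end{aligned}\tag{1}
$$

The term $u_k/R_{sk}$ appears only when a source is attached through a resistor, and $G_k$ then includes $1/R_{sk}$. The vector $u$ collects all source setpoints. This covers both the network model and the one-bus circuit of [1].

Buses with $P_k>0$ are *load buses*, and the vectors $v$ and $P$ below refer to them. A trajectory *collapses* if a load voltage reaches zero.

Without the CPLs, (1) is a Hurwitz linear circuit. Let $Z(t)$ be its impulse response from injected currents to voltages at the load buses, and let $Z_0=\int_0^\infty Z$. For real $s\ge0$, the nodal admittance matrix is positive definite with nonpositive off-diagonal entries. Hence the Laplace transform of $Z$ is nonnegative there, and the open-circuit voltage $V^{\rm oc}(u)$ is linear in $u$ with nonnegative coefficients.

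Equilibrium load voltages are the positive fixed points of the monotone concave map

$$\mathcal T(V)=V^{\rm oc}(u)-Z_0(P/V).$$

We call an equilibrium *stable* if its Jacobian is Hurwitz. The following facts are of a standard kind (compare [12], [13]) and are proved in Appendix A.

**Lemma 1.** *Let $V$ be an equilibrium and $H=[P/V^2]$.*

1. *If $V$ is stable, then $\operatorname{spr}(Z_0H)<1$. The converse holds if $Z(t)\ge0$ for all $t$.*
2. *If $\operatorname{spr}(Z_0H)<1$, then every positive $U$ with $U\le\mathcal T(U)$ satisfies $U\le V$.*

So at most one equilibrium has $\operatorname{spr}(Z_0H)<1$. We call it the *operating point*.

### C. Region of Attraction

For a stable operating point, the ROA $\Omega$ is the set of initial deviations $\delta$ whose trajectories converge to it without collapse. Membership in $\Omega$ is an open condition in $\delta$ and the parameters jointly. Convergence is uniform on compact sets of such data.

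## III. Problem Statement

The operating range is a compact box $\mathcal B$ of deviations with the origin in its interior. It need not be symmetric. As in [1], it moves with the operating point.

**Definition 1.** A design is *admissible* if it has a stable operating point and $\mathcal B\subset\Omega$.

We study two properties.

- *Vertex property:* if all vertices of $\mathcal B$ lie in $\Omega$, then $\mathcal B\subset\Omega$.
- *Threshold property:* an admissible design stays admissible when its setpoints are raised.

The first makes finitely many trajectories an exact test. The second makes the borderline design a true threshold, which bisection can locate.

## IV. Transient Stability Analysis

The one-bus analysis has three steps. We first show that convergence survives any deformation that does not increase the normalized voltage swings. We then identify three such deformations. Finally, we combine them to reach every point of the box.

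### A. Normalized One-Bus System

The one-bus microgrid is

$$L\dot i=u-Ri-v,\qquad C\dot v=i-Gv-P/v. \tag{2}$$

Let $D=1+RG$. The operating voltage $V$ is the larger of two distinct positive roots of $DV^2-uV+RP=0$. Measure time in units of $L/R$, let $i^e$ be the operating current, and put

$$x=\frac{v-V}{V},\quad y=\frac{R(i-i^e)}{V},\quad \kappa=\frac{R^2C}{L},\quad a=\frac{RP}{DV^2}\in(0,1).$$

With $w=x+y$, system (2) becomes

$$\kappa\dot x=w-\Phi'(x),\qquad \dot y=-w,\qquad x>-1, \tag{3}$$

where

$$E(x)=x-\ln(1+x),\quad \Phi=D\Big(\frac{x^2}{2}-aE\Big),\quad \Phi'=\frac{Dx(x-x_s)}{1+x},\quad x_s=a-1 .$$

Primes denote derivatives in $x$. The equilibria are the origin and a saddle at $x=x_s$. Both lie on the *load line* $w=0$. Writing $p=\dot x$ and $c=1-\kappa$, we have

$$\kappa\dot p+(\Phi''-c)p=-\Phi'. \tag{4}$$

The origin is stable exactly when $D(1-a)>c$. This persists when $a$ decreases or $\kappa$ increases.

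Since $\Phi'>0$ on $(-1,x_s)$, equation (4) shows that $\{x\le x_s,\ p\le0\}$ is positively invariant. This set is therefore disjoint from $\Omega$. Let $\mathcal H=\{x>x_s\}$. We will use three facts.

- **(F1)** The set $\Omega\cap\mathcal H$ is positively invariant.
- **(F2)** A point of $\Omega$ with $w\le0$ lies in $\mathcal H$.
- **(F3)** A trajectory that stays in $\mathcal H$ is bounded.

The first two follow from the invariant set just described. The third holds because, on $\mathcal H$, (3) is a Hurwitz linear system driven by the bounded term $Dax/(1+x)$.

### B. Continuation Condition

A *turning point* of a nonconstant trajectory is a time at which $p=0$. Its *amplitude* is the value of

$$A=\Phi(x)/\Phi(x_s).$$

Consider a $C^1$ family of initial points $q(\sigma)\in\mathcal H$ and parameters $a(\sigma),\kappa(\sigma)$, for $\sigma\in[0,1]$. Assume that $D$ is fixed and the origin is stable throughout. A subscript $\sigma$ denotes differentiation at fixed time, including the dependence through the parameters.

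**Lemma 2.** *Suppose that $A_\sigma\le0$ at every turning point reached before leaving $\mathcal H$. If the trajectory for $\sigma=0$ converges to the origin, then so does the trajectory for every $\sigma$.*

The proof is in Appendix B. It needs no information on the number of limit cycles or on the type of the ROA boundary.

### C. Deformations That Preserve Convergence

Define

$$\nu=\frac{E(x_s)}{\Phi(x_s)}>0,\qquad m=\nu\Phi-E,$$

$$Q=\frac\nu2x\Phi'-m,\qquad S=m\Phi''+E'\Phi'-\frac\nu2\Phi'^2 .$$

**Lemma 3.** *The functions $m$, $Q$, and $S$ are nonnegative on $[x_s,\infty)$.*

The proof is in Appendix C. We call a path in $\mathcal H$ *inward* if $w\,dx+p\,dy\le0$ along it.

**Proposition 1.** *Let $q\in\Omega\cap\mathcal H$. Each of the following moves keeps $q$ in the ROA.*

- **(M1)** *The parameters are fixed and $q$ moves along an inward path.*
- **(M2)** *The point $q$ is fixed on the load line, $\kappa\le1$ is fixed, and $a$ decreases.*
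- **(M3)** *The point $q$ is fixed with $pw\le0$, $a$ is fixed, and $\kappa$ increases from a value at least $RG$.*

*Proof.* Let $\mathcal Lf=\kappa\dot f+(\Phi''-c)f$ along trajectories. The quantity $wx_\sigma+py_\sigma$ is the determinant of the vector field and the variation, as in the theory of rotated fields [14]. The divergence of (3) is $-(\Phi''-c)/\kappa$, so the variational equation gives

$$\mathcal L(wx_\sigma+py_\sigma)=w\,(Da_\sigma E'-\kappa_\sigma p). \tag{5}$$

The right side has no fixed sign. We correct it with functions that are polynomial in $p$, in the spirit of Cherkas's treatment of Liénard systems [15]:

$$M_1=m+\frac\nu2\,p\,(y+\kappa x),\qquad M_2=\frac{p\,(\kappa x-y)}{2\kappa}.$$

We have $\mathcal Lp=-\Phi'$ and $w=\kappa p+\Phi'$. Also, $y+\kappa x=\kappa p+\Phi'-cx$ has time derivative $-\Phi'$. Therefore

$$
\begin{aligned}
\mathcal LM_1&=\kappa m'p+(\Phi''-c)m-\tfrac\nu2\Phi'\,(2\kappa p+\Phi'-cx)=S+cQ-E'w,\\
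2\kappa\,\mathcal LM_2&=-\Phi'\,(\kappa x-y)+\kappa p\,(\kappa p+w)=2\kappa pw-\Phi'\,\big((1+\kappa)x-\Phi'\big).
\end{aligned}
$$

Set $\Delta=wx_\sigma+py_\sigma+Da_\sigma M_1+\kappa_\sigma M_2$. Combining these identities with (5) gives

$$\mathcal L\Delta=Da_\sigma(S+cQ)-\frac{\kappa_\sigma}{2\kappa}\,\Phi'\,\big((1+\kappa)x-\Phi'\big). \tag{6}$$

On $\mathcal H$, $\Phi'$ has the sign of $x$. When $\kappa\ge RG$, so does

$$(1+\kappa)x-\Phi'=x\Big(\kappa-RG+\frac{Da}{1+x}\Big). \tag{7}$$

Together with Lemma 3, this gives $\mathcal L\Delta\le0$ on $\mathcal H$ for all three moves.

We next check that $\Delta\le0$ at time zero.

- For (M1), this is the definition of an inward path.
- For (M2), $w=0$ gives $M_1=m+\nu c\,x\Phi'/(2\kappa)\ge0$.
- For (M3), the sign of $p$ at $q$ does not depend on $\kappa$. If $p<0\le w$, then $\Phi'>w\ge0$, so $x>0$. By (7), $y=w-x<\Phi'-x\le\kappa x$, and hence $M_2\le0$. If $p>0\ge w$, these inequalities reverse and again $M_2\le0$. If $p=0$, then $M_2=0$.

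It follows that $\Delta\le0$ as long as the trajectory stays in $\mathcal H$.

Finally, $\Phi'(x_s)=0$ implies $\frac{d}{da}\Phi(x_s)=-DE(x_s)$. Hence

$$\Phi(x_s)A_\sigma=\Phi'x_\sigma+Da_\sigma m .$$

At a turning point the right side equals $\Delta$, so Lemma 2 applies. ∎

### D. Exact One-Bus Condition

**Theorem 1.** *Consider (2) with any $R,L,C,P>0$ and $G\ge0$, and suppose that the operating point is stable.*

1. *The design is admissible if and only if the four vertices of $\mathcal B$ lie in $\Omega$.*
2. *An admissible design stays admissible when $u,P$ are replaced by any $\hat u\ge u$ and $0<\hat P\le P$.*
3. *If $GL\le RC$, an admissible design stays admissible when $L,C$ are replaced by any $\hat L,\hat C>0$ with $\hat C/\hat L\ge C/L$.*

*In particular, the admissible setpoints form a nonempty open half-line $(u_*,\infty)$.*

*Proof.* We work in the coordinates of (3). Hats mark objects of the modified system.

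*Part 1.* Suppose that the vertices lie in $\Omega$. The lower left vertex has $w<0$, so $\mathcal B\subset\mathcal H$ by (F2).

Take a horizontal segment with both ends in $\Omega\cap\mathcal H$. Along it, $w$ increases with $x$. Its points with $w\le0$ are reached from the left end by an inward path, and its points with $w\ge0$ are reached in the same way from the right end. By (M1), the segment lies in $\Omega$. The same holds for vertical segments, since $p$ increases with $y$. Applying this to the two horizontal sides and then to all vertical segments between them gives $\mathcal B\subset\Omega$. The converse is trivial.

*Part 2.* We have $\hat V\ge V$ and $\hat a\le a$. The new normalized box is the old one multiplied by $V/\hat V$, so it is contained in the old one. It therefore suffices to fix $\mathcal B\subset\Omega$, take $\hat a<a$, and prove $\mathcal B\subset\hat\Omega$. Note that $\mathcal H\subset\hat{\mathcal H}$.

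*Step 1: points of $\Omega$ on the load line lie in $\hat\Omega$.* For $\kappa\le1$, this is (M2). For $\kappa>1$, use the Brayton–Moser-type function [16]

$$W=\frac{w^2}2+\Phi,\qquad \dot W=-(w-p)^2-(\kappa-1)p^2. \tag{8}$$

A load-line point with $\hat x_s<x\le0$ has $\hat W<\hat\Phi(\hat x_s)$. Its trajectory cannot reach $x=\hat x_s$ or tend to the saddle. By (F3) and (8), every such point lies in $\hat\Omega$.

It remains to treat $q=(b,-b)\in\Omega$ with $b>0$. Its original trajectory enters $w<0$. There $p<0$ whenever $x>0$, so $x\le b$. Follow the trajectory until it returns to the load line, or forever if it does not return. At a return we have $\dot w=p\ge0$, and hence $x\le0$. So this arc ends at, or tends to, a load-line point with $x_s<x\le0$.

Dilate the arc about $q$ by the factor $\lambda=(b-\hat x_s)/(b-x_s)>1$. The image $(\tilde x,\tilde y)$ satisfies

$$\tilde w=\lambda w\le0,\qquad \tilde x\le x,\qquad \tilde x-\hat x_s=\lambda(x-x_s)>0 .$$

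Its terminal or limit point lies in $\hat\Omega$ by the argument following (8). With $\hat p$ evaluated on the image,

$$
\tilde w\,\dot{\tilde x}+\hat p\,\dot{\tilde y}
=\frac{\tilde w}{\kappa}\big(\hat\Phi'(\tilde x)-\lambda\Phi'(x)\big)
=\frac{D\tilde w\,(\tilde x-\hat x_s)}{\kappa}\Big(\frac{\tilde x}{1+\tilde x}-\frac{x}{1+x}\Big)\ge0 .
$$

Traversed backward, the image is thus inward for the modified system. Since $\hat\Omega$ is open, we may start the backward path at a finite time. Then (M1) gives $q\in\hat\Omega$.

*Step 2: points of $\mathcal B$ with $xw\ge0$ lie in $\hat\Omega$.* Follow the original trajectory until it meets the load line, or forever. The inequality $xw\ge0$ persists, because $\kappa\dot x=w$ at $x=0$. Along this arc,

$$w\dot x+\hat p\,\dot y=\frac{D(a-\hat a)\,xw}{\kappa(1+x)}\ge0 .$$

The arc ends in $\hat\Omega$ by Step 1, or it tends to the origin. Apply (M1) to the reversed arc.

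*Step 3: points $(x,y)\in\mathcal B$ with $xw<0$ lie in $\hat\Omega$.* The point $(0,y)$ belongs to $\mathcal B$ and is covered by Step 2. The horizontal segment from it to $(x,y)$ is inward.

*Part 3.* Only $\kappa$ changes, and the hypothesis says that $RG\le\kappa\le\hat\kappa$. By (M3), the points of $\Omega\cap\mathcal H$ with $pw\le0$ lie in $\hat\Omega$. From a point of $\mathcal B$ with $pw>0$, follow the original trajectory until $pw=0$, or forever. Along this arc,

$$w\dot x+\hat p\,\dot y=(1-\kappa/\hat\kappa)\,pw\ge0,$$

and (M1) applies to the reversed arc.

For the last assertion, fix one stable value of $a$ and a small box in its ROA. As $u\to\infty$, the parameter $a$ tends to zero and the normalized operating range shrinks into that box. The proof of Part 2 then shows that large setpoints are admissible. Admissibility is an open condition because $\mathcal B$ is compact. ∎

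Part 1 cannot be obtained from convexity in general.

**Proposition 2.** *If $G=0$ and $1<R^2C/L<4$, then the ROA of every operating point of (2) is nonconvex.*

*Proof.* A trajectory from $q\in\Omega\cap\mathcal H$ stays in $\mathcal H$, where (3) is an underdamped linear oscillator with a bounded input. Within one period, $x$ therefore takes a value at most $c_2-c_1|q|$, for constants $c_1,c_2>0$. Hence $\Omega\cap\mathcal H$ is bounded. Every ray from the origin either lies in $\mathcal H$ or leaves the state space, so $\Omega$ contains no such ray. If $\Omega$ were convex, it would thus be bounded.

Suppose that $\Omega$ is bounded. Its backward trajectories stay away from $x=-1$, since $p\to-\infty$ there. By (8), each nonconstant one tends to an equilibrium, which must be the saddle. Then the open set $\Omega\setminus\{0\}$ lies in the one-dimensional unstable manifold of the saddle, which is impossible. ∎

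### E. General Topology

We return to (1). The following condition involves only one bus and its incident branches.

**Lemma 4.** *Suppose that every bus $k$ satisfies*

$$\min_{e\ni k}\frac{R_e}{L_e}-\frac{G_k}{C_k}\ \ge\ 2\omega_k,\qquad \omega_k=\Big(\sum_{e\ni k}\frac1{L_eC_k}\Big)^{1/2}. \tag{9}$$

*Then $Z(t)\ge0$ for all $t\ge0$.*

The proof is in Appendix D. The next result uses the principle that monotone systems with convex dynamics have convex solution maps [17]. The RLC state equations are not cooperative, so we apply the principle to an integral equation for the load voltages.

**Theorem 2.** *Fix a network and its set of load buses, and suppose that $Z(t)\ge0$ for all $t$. Then the set of triples $(\delta,u,\sqrt P)$ for which a stable operating point exists and $\delta\in\Omega$ is convex. It is preserved by raising entries of $u$ and by lowering entries of $P$ within $P>0$.*

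*Consequently, the ROA is convex, the admissible setpoints form a convex set, and both the vertex property and the threshold property hold.*

*Proof.* Take two triples in the set, indexed by $j=0,1$. A bar denotes a fixed convex combination of their data. Let $\delta=\bar\delta$, $u\ge\bar u$, and $0<\sqrt P\le\overline{\sqrt P}$. We show that $(\delta,u,\sqrt P)$ is in the set. Since $(s,v)\mapsto s^2/v$ is convex, any positive vectors $v^0,v^1$ satisfy

$$P/\bar v\le\overline{P/v}. \tag{10}$$

*Operating point.* By (10), $\bar V\le\mathcal T(\bar V)$. The iterates of $\mathcal T$ from $\bar V$ increase and are bounded by $V^{\rm oc}$. They converge to a fixed point $V\ge\bar V$.

Let $U^j=V^j-\epsilon(I-Z_0H^j)^{-1}\mathbf 1$. Then $\mathcal T^j(U^j)=U^j+\epsilon\mathbf 1+O(\epsilon^2)$. For small $\epsilon>0$, the combination $U=\bar U$ therefore satisfies $0<U<\bar V$ and $U<\mathcal T(U)$. Concavity gives

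$$U<\mathcal T(U)\le V+Z_0H(U-V).$$

Thus $Z_0H(V-U)<V-U$, so $\operatorname{spr}(Z_0H)<1$. By Lemma 1, $V$ is stable.

*No collapse.* Let $\Gamma(t)\delta$ be the load-voltage response of the linear circuit to the initial deviation $\delta$. Variation of constants gives

$$v=F-Z*(P/v),\qquad F(t)=V^{\rm oc}(u)+\Gamma(t)\delta-\Big(\int_t^\infty Z\Big)(P/V). \tag{11}$$

Since $V\ge\bar V$, inequality (10) gives $F\ge\bar F$. A second use of (10) gives $\bar v\le F-Z*(P/\bar v)$. Iterating (11) from $\bar v$ produces an increasing sequence bounded by $F$. Its limit solves (11), so it is the true trajectory. This trajectory exists for all time and satisfies $v\ge\bar v>0$.

*Convergence.* Put $\ell_-=\liminf v$ and $\ell_+=\limsup v$. From (11) we get $\ell_+\le\mathcal T(\ell_+)$ and $\ell_-\ge\mathcal T(\ell_-)$. Lemma 1 gives $\ell_+\le V$.

We also have $\ell_-\ge\bar V>U$. Let $\theta\in[0,1]$ be maximal such that $\ell_-\ge U_\theta:=(1-\theta)U+\theta V$. If $\theta<1$, then

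$$\ell_-\ge\mathcal T(U_\theta)\ge(1-\theta)\mathcal T(U)+\theta V>U_\theta ,$$

which contradicts maximality. Hence $v\to V$. The remaining states converge because the linear circuit is Hurwitz. ∎

For one bus with $G=0$, condition (9) reads $R^2C/L\ge4$. By Proposition 2, no constant smaller than 2 in (9) guarantees a convex ROA.

### F. Discussions

*1) Control synthesis.* Under either theorem, the borderline design along an increasing ray of setpoints can be found by bisection, with vertex trajectories as the test. Convergence of a vertex is confirmed in finite time when its trajectory enters any certified neighborhood of the operating point. The size of that neighborhood affects the simulation time but not the answer.

*2) Several sources.* Suppose that several sources feed one bus through branches with a common ratio $R_e/L_e$. Their total current obeys (2) with $1/L=\sum_e1/L_e$ and $u=L\sum_eu_e/L_e$. Each branch current converges whenever $v$ does. Hence four vertices still decide the whole box, namely those at which the branch currents are all at their upper limits or all at their lower limits.

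## V. Case Studies

The examples below are analytical, and no new simulations are reported. Two of them use the following lemma, proved in Appendix E.

**Lemma 5.** *Let bus $k$ carry no load and have positive voltage at a stable operating point. Add a CPL of power $P_k$ there, and readjust the setpoints so that the operating voltages are unchanged. Fix an initial deviation with $v_k(0)>0$. For all small $P_k>0$:*

1. *if the original trajectory converges with $v_k>0$ throughout, then the new one converges;*
2. *if $v_k$ first reaches zero with negative slope on the original trajectory, then the new one collapses.*

The readjustment is possible in our examples because each bus has its own source.

### A. One-Bus Microgrid

The benchmark of [1] has $R=0.5\ \Omega$, $L=1$ mH, $C=0.5$ mF, $G=0$, and $P=300$ W, with a range of $\pm20$ V and $\pm20$ A. The certified setpoint there is 64.8 V, and the borderline design is reported numerically as 59.4 V.

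By Theorem 1, there is no inadmissible setpoint above the true borderline value. Four convergent trajectories at one setpoint certify the entire box for all higher setpoints, all constant loads up to 300 W, and all filters with $C/L\ge0.5$ F/H.

The hypothesis $GL\le RC$ in Part 3 cannot simply be dropped. Take $RG=1$ and start the unloaded system at $(x,y)=(15.5,0)$.

- For $\kappa=1/6$, $x=15.5\,(3e^{-4t}-2e^{-3t})$ has minimum $-15.5/16>-1$.
- For $\kappa=1$, $x=15.5\,e^{-t}\cos t$ has minimum below $-1.03$.

By Lemma 5 and Part 1, for small $\epsilon$ and a small load, the box $[-\epsilon,15.5]\times[-\epsilon,\epsilon]$ is admissible at $\kappa=1/6$ but not at $\kappa=1$.

### B. Two-Bus Microgrid

Consider two buses joined by a line, each fed by a source through an RL branch.

**Theorem 3.**

1. *For every $\Lambda\ge2$, there are such a network, a symmetric box, and an admissible common setpoint $u_0$ such that the operating point is unstable for every common setpoint in $[(1+1/\Lambda)u_0,\Lambda u_0]$.*
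2. *There are such a network, a stable operating point, and a symmetric box whose vertices all lie in $\Omega$, while the trajectory from the center of one facet collapses.*

*Proof of Part 1.* The mechanism is a circuit analogue of the shutdown of coupled lasers under increased pumping [18]. Give all inductors and capacitors the value 1 and all branches the resistance $\rho$. For $K>2\Lambda^2$, set

$$P_1=1,\quad G_1=0,\qquad P_2=K,\quad G_2=1+K/2 .$$

As $\rho\to0$, both operating voltages tend to $u$. With $h_k=P_k/V_k^2-G_k$, the characteristic polynomial is

$$(s+\rho)\Big\{\prod_{k=1,2}\big[(s+\rho)(s-h_k)+2\big]-1\Big\}.$$

At $\rho=0$, the quartic factor is

$$s^4+\mu s^3+(4+h_1h_2)s^2+2\mu s+3,\qquad \mu=1+\frac K2-\frac{K+1}{u^2}.$$

By the Routh–Hurwitz test, it is stable exactly when $\mu>0$ and

$$1+2h_1h_2=\Big(1-\frac2{u^2}\Big)\Big(1-\frac K{u^2}\Big)>0 .$$

It is therefore stable for $(2K+2)/(K+2)<u^2<2$, and it has a root with positive real part for $2<u^2<K$. Choose $u_0^2$ just below 2. Both conclusions persist for small $\rho>0$, uniformly on the stated compact interval. Any sufficiently small symmetric box is then admissible at $u_0$. ∎

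*Proof of Part 2.* We first leave bus 1 unloaded and show that its deepest voltage dip does not come from a vertex.

Take unit capacitors and $G_1=0$, $G_2=P_2=V_2=1$. The source branches have resistance $\rho$ and inductances $1$ and $\omega^{-2}$. The tie line has resistance $1/\varepsilon$ and inductance $\rho/\varepsilon$. With all variables denoting deviations and $j$ the tie current,

$$
\begin{aligned}
\dot i_1&=-\rho i_1-v_1, & \dot v_1&=i_1+j,\\
\omega^{-2}\dot i_2&=-\rho i_2-v_2, & \dot v_2&=i_2-j-\frac{v_2^2}{1+v_2},\\
\rho\,\dot j&=-j+\varepsilon(v_2-v_1).
\end{aligned}
$$

For $\rho>0$, the origin is stable at $\varepsilon=0$, and hence for small $\varepsilon$. Start from $i_1=\alpha\in\{-1,1\}$ and $i_2=\beta$, with $|\beta|$ small and all other deviations zero.

At $\varepsilon=0$, $v_1$ is a damped sinusoid. For $\alpha=-1$, it has a unique global minimum $-d_0$ at a time $T$. For $\alpha=1$, its minimum is strictly higher. Differentiating in $\varepsilon$ gives, for $\alpha=-1$,

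$$\min_tv_1=-d_0+\varepsilon\big(c_0+J(\beta)\big)+o(\varepsilon),\qquad J(\beta)=\int_0^T\psi(t)\,v_2(t;\beta)\,dt. \tag{12}$$

Here $c_0$ does not depend on $\beta$, and $v_2$ is the uncoupled solution. The weight $\psi(t)$ is the convolution of the impulse response of bus 1 with $\rho^{-1}e^{-t/\rho}$, evaluated at $T-t$.

As $\rho\to0$, we have $T\to\pi/2$, and $\psi(t)\to\sin t$ boundedly on $[0,\pi/2)$. In this limit, $\partial_\beta v_2=\omega^{-1}\sin\omega t$ at $\beta=0$. Hence

$$\frac{dJ}{d\beta}(0)=-\frac{\cos(\omega\pi/2)}{\omega^2-1},$$

which changes sign at $\omega=3$. At $\omega=3$, the function $\chi=\partial_\beta^2v_2$ solves $\ddot\chi+9\chi=-\frac23\sin6t$ with zero initial data. Thus

$$\chi=\frac2{81}(\sin6t-2\sin3t),\qquad \frac{d^2J}{d\beta^2}(0)=\int_0^{\pi/2}\chi\sin t\,dt=\frac4{945}>0 .$$

We now choose the parameters in order.

1. Fix a small $\rho>0$ and an $\omega$ near 3 for which the first derivative of $J$ at zero vanishes and the second is positive.
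2. Fix a small $\beta_0>0$ such that the uncoupled trajectories from $\pm\beta_0$ converge and $J(\pm\beta_0)>J(0)$.
3. Fix a small $\varepsilon>0$. The four trajectories with $(\alpha,\beta)=(\pm1,\pm\beta_0)$ converge. By (12) and the strict gap for $\alpha=1$, each has a higher minimum of $v_1$ than the trajectory from $(-1,0)$.
4. Give the other three coordinates small symmetric ranges. The statements in item 3 persist for all 32 vertices.
5. Choose the operating voltage $V_1$ so that $-V_1$ lies strictly between the minimum for $(-1,0)$ and the minima for all vertices. Choose it also so that $-V_1$ is a regular value of $v_1$ on the trajectory from $(-1,0)$. The deviation dynamics do not depend on $V_1$.

Finally, add a small CPL at bus 1. By Lemma 5, every vertex converges and the facet center $(-1,0)$ collapses. ∎

## VI. Conclusion

For the one-bus DC microgrid, four trajectories decide whether an operating box lies in the ROA, and the borderline design is a true threshold. The vertex and threshold properties extend to any topology that satisfies (9). Each can fail with two lightly damped buses. Outside these classes, vertex simulations alone therefore do not replace a certificate such as that of [1].

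The 14-bus example of [1] does not satisfy (9), and we make no claim about the two properties for it. It also remains open whether they hold for one bus fed by branches with different $R/L$ ratios, and whether the lower left vertex alone decides a symmetric one-bus box.

## Appendix A: Justification of Lemma 1

Let $\mathcal Z(s)$ be the Laplace transform of $Z$. The eigenvalues of the Jacobian in the closed right half-plane are the zeros of $\det(I-\mathcal Z(s)H)$ there.

For real $s\ge0$, the matrix $\mathcal Z(s)H$ is nonnegative, and it tends to zero as $s\to\infty$. If $\operatorname{spr}(Z_0H)\ge1$, its Perron root equals 1 at some $s\ge0$, so $V$ is not stable. If $Z(t)\ge0$, then $|\mathcal Z(s)|\le Z_0$ entrywise for $\operatorname{Re}s\ge0$, which gives the converse.

For Part 2, concavity gives $U-V\le\mathcal T(U)-\mathcal T(V)\le Z_0H(U-V)$. Since $(I-Z_0H)^{-1}\ge0$, it follows that $U\le V$. ∎

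## Appendix B: Justification of Lemma 2

Convergence is an open condition. Suppose that $\sigma_1>0$ is the first parameter at which it fails. Earlier trajectories stay in $\mathcal H$ by (F1). So does the trajectory for $\sigma_1$, because it could leave only with $p<0$, and then its neighbors would leave too.

The trajectory for $\sigma_1$ is not an equilibrium. After shifting the initial time, we may therefore choose $\sigma_0<\sigma_1$ such that $p(0,\sigma)\ne0$ on $[\sigma_0,\sigma_1]$.

At a turning point, $\kappa\dot p=-\Phi'\ne0$. By the implicit function theorem, turning points lie on disjoint $C^1$ curves $t=t(\sigma)$. Along each curve, $x$ keeps its sign. Also $A$ is nonincreasing in $\sigma$, because $\dot A=0$ and $A_\sigma\le0$ there.

Each curve continues backward to $\sigma_0$. It cannot reach $t=0$. It cannot escape to $t=\infty$, since its amplitude stays bounded away from zero while convergence is uniform on compact subsets of $[\sigma_0,\sigma_1)$. Hence, for every $\sigma\in[\sigma_0,\sigma_1]$, the turning points map injectively to turning points for $\sigma_0$ with the same sign of $x$ and no smaller amplitude.

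For $\sigma_0$, the turning points with $x<0$ have amplitude at most some $A_0<1$. For $\sigma<\sigma_1$, the infimum of $x$ is its initial value, its value at a turning point, or zero. So $x-x_s$ has a positive lower bound that is uniform in $t$ and in $\sigma\in[\sigma_0,\sigma_1)$. By continuity, this bound also holds at $\sigma_1$.

If the trajectory for $\sigma_1$ has infinitely many turning points, the injection shows that their amplitudes tend to zero, so $x\to0$. Otherwise $x$ is eventually monotone, and it converges by (F3). In both cases, $\dot y=-x-y$ shows that the state converges to an equilibrium. The lower bound excludes the saddle. The limit is therefore the origin, contrary to the choice of $\sigma_1$. ∎

## Appendix C: Justification of Lemma 3

All three functions vanish at $x_s$ and at $0$. It suffices to show that each derivative has signs $+,-,+$ on $(x_s,\xi)$, $(\xi,0)$, $(0,\infty)$, for some $\xi\in(x_s,0)$ depending on the function.

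Direct differentiation gives

$$(1+x)\,m'=x\big(\nu D(x-x_s)-1\big),\qquad (1+x)^2Q'=x\Big(1+\big(1+\tfrac12\nu Da\big)x\Big).$$

Each right side is a quadratic with positive leading coefficient and a root at $0$. By Rolle's theorem, its other root lies in $(x_s,0)$. This proves the claim for $m$ and $Q$.

For $S$, we have

$$S'=m\Phi'''+E''\Phi'=\frac{D\,N(x)}{(1+x)^3},\qquad N=2am+x(x-x_s).$$

Here $N(x_s)=N(0)=0$ and $N'(x_s)=N'(0)=-x_s>0$. So $N$ has a further zero in $(x_s,0)$. Since $(1+x)N'$ is a quadratic, $N$ has at most three zeros on $(-1,\infty)$. The required sign pattern follows. ∎

## Appendix D: Justification of Lemma 4

Let $y_e(t)=L_e^{-1}e^{-R_et/L_e}$. Let $\xi_k$ be the free response of bus $k$ with its neighbors grounded:

$$C_k\dot\xi_k=-G_k\xi_k-\sum_{e\ni k}y_e*\xi_k,\qquad \xi_k(0)=1 .$$

Put $\lambda=G_k/C_k+\omega_k$ and $f=e^{\lambda t}\xi_k$. Then

$$\dot f=\omega_kf-\sum_{e\ni k}\frac1{L_eC_k}\int_0^te^{-(R_e/L_e-\lambda)(t-s)}f(s)\,ds .$$

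By (9), $R_e/L_e-\lambda\ge\omega_k$. If $f$ has been increasing up to time $t$, the sum is strictly smaller than $\omega_kf(t)$. Since $\dot f(0)>0$, the derivative never vanishes, and so $\xi_k>0$.

With zero initial currents and zero sources, the linear network satisfies

$$v_k=\xi_k\,v_k(0)+C_k^{-1}\,\xi_k*\sum_{e=\{k,l\}}y_e*v_l ,$$

where the sum runs over branches to other buses. All kernels are nonnegative. Picard iteration shows that $v(0)\ge0$ implies $v(t)\ge0$. A positive current impulse produces such an initial state, so $Z\ge0$. ∎

## Appendix E: Justification of Lemma 5

The load adds the term $P_k(1/V_k-1/v_k)$ to the deviation equation for $C_k\dot v_k$. In Part 1, the original $v_k$ is bounded away from zero. The added term is then a regular perturbation, and convergence persists.

For Part 2, take a small neighborhood of the state at which $v_k$ first vanishes. In it, the original $\dot v_k$ is at most a negative constant, and all other derivatives are bounded. The added term affects only $\dot v_k$ and is negative for $0<v_k<V_k$. Hence, for any $P_k$, every trajectory that enters a sufficiently smaller neighborhood with $v_k>0$ reaches $v_k=0$. The original trajectory enters that smaller neighborhood while $v_k$ is still positive. By continuous dependence, so does the new trajectory for small $P_k$. ∎
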